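\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\p}{{\boldsymbol{p}}}
\newcommand{\q}{{\boldsymbol{q}}}
\newcommand{\D}{{\boldsymbol{D}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\init}{\mathrm{init}}
\allowdisplaybreaks

\title{Optimal Semi-Bandit Regret for Selecting $k$ Paths with the\\
Minimum Longest Path Length Does Not Depend on $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transfer that is split over $k$ paths of a network ends when its slowest part arrives.
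Aoki and Nakamura formulated the problem of learning the best $k$ paths from semi-bandit
feedback and proved regret bounds that can grow polynomially with $k$. This study gives one
algorithm whose bounds contain neither $k$ nor the edge capacities. On a graph with edge set
$E$ and paths of at most $K$ edges, its regret after $n$ rounds is $O(\sqrt{|E|Kn}+K|E|)$,
with no logarithmic factor. Its regret is also $O(\sum_i \ln n/\Delta_{i,\min})+o(\ln n)$,
where $\Delta_{i,\min}$ is the gap of edge $i$, so the coefficient of $\ln n$ is free of $K$
as well. For every $k$, both leading terms are optimal up to absolute constants in the worst
case over graphs.
\end{abstract}

\section{Introduction}

Communication and transport networks often carry one job along several routes at once.
The job is finished only when every route has delivered its share, so the quantity to
control is the longest traversal time. When traversal times are random and their
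distributions are unknown, good routes have to be learned while they are being used.

We study the model of Aoki and Nakamura \cite{AN}. In every round a player sends $k$ paths
through a directed graph with edge capacities, sees the traversal time of each edge used,
and pays the time of the slowest path. Let $K$ be the largest number of edges in one path.
Let $\bar K$, $\kappa$ and $\bar a$ be the largest total length, number of distinct edges
and multiplicity of an edge in a feasible set of $k$ paths. Then
$K\le\kappa\le\bar K\le kK$ and $\bar a\le k$. The main theorem of \cite{AN} gives the first
row of Table~\ref{tab:bounds}. Whether these bounds are tight was left open there.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & coefficient of $\ln n$ & distribution-independent bound\\
\midrule
SDCB-MMLP \cite{AN} & $534\,\bar a^2\kappa\sum_i 1/\Delta_{i,\min}$
 & $O(\sqrt{|E|\bar K n\ln n})$\\
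\cite{HG,ZN}, when $\bar a=1$ & -- & $O(K\sqrt{|E|n}\,\ln^{3/2}(|E|n))$\\
Theorem~\ref{thm:main} & $O(\sum_i 1/\Delta_{i,\min})$ & $O(\sqrt{|E|Kn})$\\
Theorem~\ref{thm:lower} (lower bound) & $\Omega(\sum_i 1/\Delta_{i,\min})$
 & $\Omega(\sqrt{|E|Kn})$\\
\bottomrule
\end{tabular}
\caption{Leading terms of the regret after $n$ rounds.}\label{tab:bounds}
\end{table}

A small example shows why $k$ need not appear. Suppose that $k$ parallel edges each take
time $1$ with probability $\sigma$ and time $0$ otherwise. The expected maximum is
$1-(1-\sigma)^k$, and its derivative in $\sigma$ can be as large as $k$. The derivative is
large only when $\sigma$ is small, however, and a small probability is estimated much more
accurately than a confidence band of constant width suggests.

In this study we propose ICE-MMLP (Inverse Counts with Elimination for MinMax-Length Path).
It removes the factor $\bar a^2\kappa$ from the first bound of \cite{AN} and the factor
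$\sqrt{(\bar K/K)\ln n}$ from the second, and it does not need to know the horizon.
The analysis has three main ingredients.
\begin{itemize}
\item Only one path can be the strictly slowest. This gives an error bound for the expected
maximum that involves $K$ instead of $\bar K$ (Lemma~\ref{lem:sens}).
\item A bonus inversely proportional to the sample counts makes a fixed set of paths nearly
optimistic at all sample counts at once. No union bound over its $k$ paths is needed
(Lemma~\ref{lem:opt}).
\item The inverse counts of the sets chosen with this bonus add up, in expectation, to
$O(|E|)$ per phase. The usual harmonic sum would lose a logarithm (Lemma~\ref{lem:phase}).
\end{itemize}

\section{Related Work}

The algorithm of \cite{AN} is based on the SDCB policy of Chen et al.\ \cite{Chen}, which
handles rewards that depend on whole distributions. Hu and Ghuge \cite{HG}, Zhuo and
Nagarajan \cite{ZN}, and Harada, Kawase and Sumita \cite{HKS} recently obtained regret
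$\widetilde O(\sqrt{|E|n})$ for large classes of problems with $|E|$ independent variables
and an objective in $[0,1]$. Our objective has range $K$, so their worst-case guarantee
here is $\widetilde O(K\sqrt{|E|n})$. They draw each variable at most once per round, and
treating the traversals of a shared edge as separate variables costs up to a further factor
$\sqrt{\bar a}$. The analyses in \cite{HG,ZN} use the Hellinger distance, following Guo et
al.\ \cite{Guo}. Lemma~\ref{lem:sens} is in the same spirit, but it compares square roots
of survival functions and therefore applies directly to empirical distributions.

For $k=1$ the loss is linear. In that case the rate $\sqrt{|E|Kn}$ is due to Audibert,
Bubeck and Lugosi \cite{ABL}, whose mirror descent method relies on linearity. For linear
losses with independent edges, ESCB \cite{Combes} has a coefficient of $\ln n$ that is
polylogarithmic in $K$ \cite{DP,Liu}. Merlis and Mannor \cite{MM} and Liu et al.\ \cite{Liu}
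reduce or remove the dependence on the action size for smooth nonlinear functions of the
means. The expected longest traversal time is not determined by the means.

The components of our algorithm have precedents. Inverse-count bonuses were used by Kolter
and Ng \cite{KN}, by Simchi-Levi, Zheng and Zhu \cite{SZZ}, and, under the name
quasi-optimism, by Lee and Oh \cite{LO}. Elimination in phases and repeated squaring of the
horizon follow Auer and Ortner \cite{AO}. Our covering procedure is the greedy construction
of an optimal design \cite{KW,Wynn}. The reference mixture in Lemma~\ref{lem:phase} is a
log-barrier solution of the kind used in \cite{WL}; we need it only in the analysis.

\section{Problem Formulation}

Let $G=(V,E)$ be a directed graph, possibly with parallel edges, with distinct source and
sink vertices. Edge $i$ has a capacity $u_i$ and an unknown distribution $D_i$ on $[0,1]$,
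and $\D=(D_i)_{i\in E}$. A \emph{set of paths} $\p=(p_1,\dots,p_k)$ consists of $k$
cycle-free paths from the source to the sink, with repetitions allowed. We write $a_i(\p)$
for the number of these paths that contain $i$, and $\F$ for the family of all $\p$ with
$a_i(\p)\le u_i$ for every $i$. We delete the edges that no $\p\in\F$ uses and assume that
$|E|\ge2$. Thus
\[
\bar a_i=\max_{\p\in\F}a_i(\p)\ge1,\qquad K=\max_{\p\in\F}\max_j|p_j|\le|E|,
\]
where $|p_j|$ is the number of edges of $p_j$. Round $t=1,2,\dots$ proceeds as follows.
\begin{enumerate}
\item The player chooses $\p(t)\in\F$.
\item For every $j$ and every $i\in p_j(t)$, an independent time $X_{i,j}(t)\sim D_i$ is
drawn and revealed.
\item The player pays $\max_j\sum_{i\in p_j(t)}X_{i,j}(t)$.
\end{enumerate}
As in \cite{AN}, paths that share an edge receive independent draws from it. For any list
$\D'$ of distributions on $[0,1]$, put
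\[
r_{\D'}(\p)=\E_{X_{i,j}\sim D'_i}\Big[\max_{1\le j\le k}\sum_{i\in p_j}X_{i,j}\Big].
\]
Write $r=r_\D$, fix a minimizer $\p^\star$ of $r$ over $\F$, and let
$\Delta_\p=r(\p)-r(\p^\star)\in[0,K]$. The minimizer need not be unique. The cumulative
regret is
\[
\Reg_\D(n)=\E\Big[\sum_{t=1}^n\Delta_{\p(t)}\Big].
\]

\section{Proposed Method}

We describe $D_i$ by its survival function $S_i(x)=\P_{X\sim D_i}[X>x]$. We may suppose
that an infinite i.i.d.\ sequence is drawn for each edge in advance, and that successive
traversals of the edge reveal its successive entries. Let $\hat S_{i,m}$ be the empirical
survival function of the first $m$ entries, and let $T_i(t)=\sum_{t'\le t}a_i(\p(t'))$.

Let $\hat r_t(\p)$ be the value of $r_{\D'}(\p)$ when each $D'_i$ has survival function
$\hat S_{i,T_i(t)}$. We measure its uncertainty by
\[
W_t(\p)=\sum_{i\in E}\frac{a_i(\p)}{T_i(t)},
\]
which is nonincreasing in $t$. Finally, put
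\[
\phi(N)=16K\ln\big(3|E|(\log_2N+2)\big).
\]
ICE-MMLP is shown in Algorithm~\ref{alg:ice}. Each ``select'' uses one round, $\hat r$ and
$W$ denote the current values, and ties are broken by a fixed rule. Samples are never
discarded.

\begin{algorithm}[h]
\caption{ICE-MMLP}\label{alg:ice}
\begin{algorithmic}[1]
\State For each $i\in E$, select some $\p\in\F$ with $a_i(\p)=\bar a_i$.\label{l:first}
\State Cover$(\F,1)$; let $n_{\init}$ be the number of rounds used so far;
 $N\gets n_{\init}$.\label{l:init}
\Loop\Comment{one \emph{stage}}
 \State $N\gets N^2$, \ $f\gets\phi(N)+32\ln N$, \ $\F_1\gets\F$
 \For{\emph{phase} $s=1,2,\dots$, stopping as soon as round $N$ has been played}
  \State $\lambda_s\gets2^s\sqrt K$, \ $\epsilon_s\gets f/\lambda_s$, \
   $\gamma_s\gets f/\lambda_s^2$, \ $n_s\gets4^s|E|$
  \State Cover$(\F_s,\gamma_s)$\Comment{\emph{covering rounds}}
  \State Repeat $n_s$ times: select a minimizer of $\hat r(\p)-2\lambda_sW(\p)$ over $\F_s$.
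   \Comment{\emph{index rounds}}
  \State $\F_{s+1}\gets\{\p\in\F_s:\hat r(\p)\le\min_{\q\in\F_s}\hat r(\q)+4\epsilon_s\}$
 \EndFor
\EndLoop
\end{algorithmic}
\textbf{Procedure Cover}$(\mathcal A,\gamma)$: while $\max_{\p\in\mathcal A}W(\p)>\gamma$,
select a maximizer.
\end{algorithm}

Covering and elimination remove suboptimal sets with high confidence. The index rounds use a
bonus that contains no logarithm. The parameters are chosen so that both kinds of rounds
cost $O(|E|\lambda_s)$ in phase $s$. Line~\ref{l:first} ensures that
\begin{equation}\label{eq:counts}
a_i(\p)\le\bar a_i\le T_i(t)\le t\bar a_i\qquad(\p\in\F,\ t\ge|E|).
\end{equation}

\section{Upper Bound}

The regret is zero if every set of paths is optimal, so assume otherwise. Let $E_\bad$ be the
set of edges used by some suboptimal set of paths, and put
\[
\Delta_{i,\min}=\min\{\Delta_\p:\Delta_\p>0,\ a_i(\p)>0\}\quad(i\in E_\bad),\qquad
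\Delta_{\min}=\min_{i\in E_\bad}\Delta_{i,\min}.
\]
The letter $C$ denotes an absolute constant whose value may change from line to line.

Lines~\ref{l:first} and \ref{l:init} do not use the observed times, so $n_\init$ and the
ends of the stages are deterministic. For the stage that ends at round $N$, let $\Phi$ be
the smallest number such that
\begin{equation}\label{eq:Phi}
|\hat r_t(\p)-r(\p)|\le\sqrt{\Phi\,W_t(\p)}\qquad\text{for all }\p\in\F,\ |E|\le t\le N.
\end{equation}
The failure event of the stage is $\Ev=\{\Phi>f\}$. The upper bound follows from three lemmas.

\begin{lemma}\label{lem:stage}
Let $n\ge|E|$, and let $R$ be the sum of $\Delta_{\p(t)}$ over the rounds $t\le n$ of the
stage that ends at round $N$.
\begin{enumerate}[label=(\arabic*)]
\item (distribution-dependent bound)
\[
\E[\one\{\lnot\Ev\}R]\le C\Big(\sum_{i\in E_\bad}\frac{\ln N}{\Delta_{i,\min}}
+\frac{|E|\phi(N)}{\Delta_{\min}}\Big).
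\]
\item (distribution-independent bound)
\[
\E[\one\{\lnot\Ev\}R]\le C\sqrt{|E|K\min(n,N)}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:Phi}
For every $y\ge0$, $\P[\Phi>\phi(N)+16y]\le e^{-y}$. In particular, $\P[\Ev]\le N^{-2}$.
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:stage} and \ref{app:Phi}.

\begin{lemma}\label{lem:count}
Let $\T$ be a nonempty finite set of rounds after some round $t_0\ge|E|$. Suppose that the
sets $\p(t)$, $t\in\T$, use only edges from a set $E'$ of size $b$ and satisfy
$W_{t_0}(\p(t))\le\gamma$. Then
\[
\sum_{t\in\T}W_{t-1}(\p(t))\le2b\ln\big(1+\gamma|\T|/b\big).
\]
If also $W_{t-1}(\p(t))>\gamma/4$ for all $t\in\T$, then $|\T|\le64b/\gamma$.
\end{lemma}
\begin{proof}
For $t\ge t_0$, put $T'_i(t)=T_i(t_0)+\sum_{t'\in\T,\,t'\le t}a_i(\p(t'))\le T_i(t)$.
Since $x\le2\ln(1+x)$ on $[0,1]$, \eqref{eq:counts} gives
$a_i(\p(t))/T_i(t-1)\le2\ln(T'_i(t)/T'_i(t-1))$ for $t\in\T$. By telescoping and Jensen's
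inequality,
\[
\sum_{t\in\T}W_{t-1}(\p(t))\le2\sum_{i\in E'}\ln\frac{T'_i(\max\T)}{T_i(t_0)}
\le2b\ln\Big(1+\frac1b\sum_{t\in\T}W_{t_0}(\p(t))\Big).
\]
This proves the first claim. For the second, $\ln(1+x)\le\sqrt x$ yields
$\gamma|\T|/4\le2\sqrt{b\gamma|\T|}$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every graph, all capacities, every $k$,
every $\D$ and every $n\ge3$, ICE-MMLP satisfies both of the following.
\begin{enumerate}[label=(\arabic*)]
\item (distribution-dependent bound) With $\chi(n)=\min\{\ln n,\ \ln(|E|\ln n)\ln\ln n\}$,
\[
\Reg_\D(n)\le C\Big(\sum_{i\in E_\bad}\frac{\ln n}{\Delta_{i,\min}}
+\frac{K|E|\,\chi(n)}{\Delta_{\min}}\Big)+24K|E|.
\]
In particular,
$\limsup_{n\to\infty}\Reg_\D(n)/\ln n\le C\sum_{i\in E_\bad}1/\Delta_{i,\min}$.
\item (distribution-independent bound)
\[
\Reg_\D(n)\le C\sqrt{|E|Kn}+24K|E|.
\]
\end{enumerate}
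\end{theorem}
\begin{proof}
We split the regret into three parts.

\smallskip\noindent(A) Initialization.
During Cover$(\F,1)$ the value $\max_\p W(\p)$ does not increase. For $l\ge1$, consider the
rounds that begin with this value in $(4^{l-1},4^l]$. Lemma~\ref{lem:count}, with $t_0$ the
round before the first of them, shows that there are at most $64|E|/4^l$ such rounds. Hence
$|E|\le n_\init\le23|E|$, and the initialization costs at most $23K|E|$. This settles the
case $n\le n_\init$.

For $n>n_\init$, put $N_h=n_\init^{2^h}$, so that stage $h\ge1$ ends at round $N_h$. Define
$J$ by $N_{J-1}<n\le N_J$. Then $N_J<n^2$, $N_1\ge|E|^2\ge4$, and $N_{h+1}\ge2N_h$.

\smallskip\noindent(B) Stages in which $\Ev$ occurs.
By Lemma~\ref{lem:Phi}, their expected cost is at most $\sum_{h\ge1}KN_h\cdot N_h^{-2}\le K$.

\smallskip\noindent(C) Stages in which $\Ev$ does not occur.
We add up Lemma~\ref{lem:stage} over $h\le J$. Since
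$\sum_{h\le J}\sqrt{\min(n,N_h)}\le C\sqrt n$, we obtain (2). For (1), we have
$\sum_{h\le J}\ln N_h\le4\ln n$ and $J\le C\ln\ln n$. Each $\phi(N_h)$ is at most
$CK\ln N_h$ and at most $CK\ln(|E|\ln n)$. Therefore
$\sum_{h\le J}\phi(N_h)\le CK\chi(n)$.
\end{proof}

Because $\chi(n)\le\ln n$ and $K\le\kappa$, even the lower-order term
$K|E|\chi(n)/\Delta_{\min}$ never exceeds the order
$\bar a^2\kappa|E|\ln n/\Delta_{\min}$ obtained in \cite{AN}.

ICE-MMLP can be run by exhaustive search over $\F$, as SDCB-MMLP was in \cite{AN}. That
paper also asks for an algorithm that works with an approximation oracle, and the reductions
in \cite{HG,ZN} provide one with regret of order $\widetilde O(K\sqrt{|E|n})$ when
$\bar a=1$. Our lemmas give the following simple method, with one oracle call per round.

\begin{theorem}\label{thm:oracle}
Let $\alpha\ge1$. Suppose that an oracle maps each list $\D'$ of finitely supported
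distributions to some $\p\in\F$ with $r_{\D'}(\p)\le\alpha\min_{\q\in\F}r_{\D'}(\q)$. Run
line~\ref{l:first} of Algorithm~\ref{alg:ice}. In each later round $t$, select the output of
the oracle for the survival functions
\[
\Big(\hat S_{i,T_i(t-1)}(x)-\frac{\lambda(t)}{T_i(t-1)}\Big)_+\quad(0\le x\le1),
\qquad\lambda(t)=2+\sqrt{\frac{\alpha Kt}{|E|\ln t}}.
\]
Then, for $n\ge3$,
\[
\E\Big[\sum_{t=1}^nr(\p(t))\Big]-\alpha n\,r(\p^\star)
\le C\big(\sqrt{\alpha|E|Kn\ln n}+|E|\ln n\big)+K|E|.
\]
\end{theorem}
The proof is in Appendix~\ref{app:oracle}.

\section{Lower Bound}

The leading terms of Theorem~\ref{thm:main} cannot be improved for any $k$. To show this we
embed the standard construction of parallel bandit problems (see \cite{ABL}) in a graph
whose capacities stop the additional paths from exploring.

\begin{theorem}\label{thm:lower}
For all integers $k\ge1$, $K\ge2$ and $d\ge2K$, there is a graph with at most $d$ edges and
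longest path length $K$ that has the following properties.
\begin{enumerate}[label=(\arabic*)]
\item For every $\Delta\in(0,1/4]$ there is a $\D$ with $\Delta_{\min}=\Delta$ such that
\[
\liminf_{n\to\infty}\frac{\Reg_\D(n)}{\ln n}\ge\frac d{24\Delta}
\ge\frac1{24}\sum_{i\in E_\bad}\frac1{\Delta_{i,\min}}
\]
for every algorithm whose regret is $o(n^c)$ for all $c>0$ and all distributions.
\item For every algorithm and every $n\ge d$, some $\D$ satisfies
$\Reg_\D(n)\ge\sqrt{dKn}/80$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=\lfloor(d-2)/(K-1)\rfloor\ge2$, so that $(K-1)m\ge d/3$. Take vertices
$v_0,\dots,v_K$, with source $v_0$ and sink $v_K$. Add an edge $v_0\to v_1$ of capacity $1$
and, if $k>1$, an edge $v_0\to v_K$ of capacity $k-1$. Both take time $0$. For
$1\le h<K$, add a layer of $m$ parallel edges $v_h\to v_{h+1}$ of capacity $1$.

Exactly one path of each feasible set crosses the layers. The regret is therefore the sum of
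the regrets in $K-1$ bandit problems with $m$ arms. Once the distributions of the other
layers are fixed, any algorithm acts on a given layer as a randomized bandit algorithm.
In each layer, let one special edge be Bernoulli with mean $1/2-\Delta$, and let the others
be Bernoulli with mean $1/2$. For $\Delta\le1/4$ the Bernoulli relative entropy satisfies
$\mathrm{kl}(\frac12,\frac12-\Delta)=-\frac12\ln(1-4\Delta^2)\le4\Delta^2$.

(1) By the theorem of Lai and Robbins \cite{LR}, an algorithm with regret $o(n^c)$ for all
$c>0$ on all Bernoulli instances has
$\liminf_n\E[T_i(n)]/\ln n\ge1/\mathrm{kl}(\frac12,\frac12-\Delta)$ for each non-special
edge $i$ of a layer. There are $(K-1)(m-1)\ge d/6$ such edges, and each use costs $\Delta$.

(2) We use the averaging argument of \cite{ACFS}. Put $\Delta=\frac18\sqrt{m/n}$, and choose
the special edges independently and uniformly. Fix a layer, and condition on the special
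edges of the other layers. Let $\E_i$ refer to special edge $i$, and let $\E_0$ refer to a
layer whose means all equal $1/2$. The chain rule for relative entropy and Pinsker's
inequality give
\[
\E_i[T_i(n)]\le\E_0[T_i(n)]+n\Delta\sqrt{2\E_0[T_i(n)]}.
\]
The average of the right side over $i$ is at most $n/m+n\Delta\sqrt{2n/m}\le3n/4$. Thus each
layer contributes at least $\Delta n/4$ on average, and the total is at least
$(K-1)\sqrt{mn}/32\ge\sqrt{dKn}/80$.
\end{proof}

\section{Conclusion}

We determined the worst-case regret of selecting $k$ paths with the minimum longest
traversal time. For $K\ge2$, $|E|\ge2K$ and $n\ge K|E|$ it is $\Theta(\sqrt{|E|Kn})$,
whatever the value of $k$. The algorithm that attains this rate also has a coefficient of
$\ln n$ of the optimal order $\sum_i1/\Delta_{i,\min}$.

These statements concern the worst case over graphs, and particular graphs may be easier.
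The constants in our proofs are large, and we have not evaluated the algorithm
experimentally. It remains open whether the bounds of Theorem~\ref{thm:main} can be reached
with only the oracle of Theorem~\ref{thm:oracle}.

\appendix
\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

\subsection{Proof}

Throughout the appendices, $d=|E|$ and $\|\cdot\|$ is the norm of $L^2[0,1]$. We need three
facts that do not depend on the algorithm. They are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:sens}
Let $\D',\D''$ be lists of distributions on $[0,1]$ with survival functions $S'_i,S''_i$,
and let $\p\in\F$.
\begin{enumerate}[label=(\roman*)]
\item We have
\[
|r_{\D''}(\p)-r_{\D'}(\p)|^2
\le4\sum_{j=1}^k\Big(\sum_{i\in p_j}\big\|\sqrt{S''_i}-\sqrt{S'_i}\big\|\Big)^2.
\]
\item If $\eta,\beta_i\ge0$ and $S''_i\le(1+\eta)S'_i+\beta_i$ on $[0,1]$ for all $i$, then
\[
r_{\D''}(\p)\le r_{\D'}(\p)+K\eta+\sum_ia_i(\p)\beta_i.
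\]
\end{enumerate}
\end{lemma}

For $m\ge1$ and $l\ge0$, define
\[
\rho_{i,m}=\Big\|\sqrt{\hat S_{i,m}}-\sqrt{S_i}\Big\|,\qquad
H_{i,l}=2^l\sup_{m\ge2^l}\rho_{i,m}^2.
\]
Then $m\rho_{i,m}^2\le2H_{i,l}$ whenever $2^l\le m<2^{l+1}$.

\begin{lemma}\label{lem:H}
$\E[e^{H_{i,l}/2}]\le3$ for all $i$ and $l$.
\end{lemma}

For $\lambda\ge2$ and $0\le x\le1$, define the envelope
\[
S_i^\lambda(x)=\max\Big\{S_i(x),\ \sup_{m\ge1}\big(\hat S_{i,m}(x)-\lambda/m\big)\Big\}.
\]
A supremum of nonincreasing right-continuous functions has the same two properties. Hence
$S_i^\lambda$ is the survival function of a random distribution $D_i^\lambda$ on $[0,1]$.
Put $\xi_\lambda(\q)=r_{\D^\lambda}(\q)-r(\q)$.

\begin{lemma}\label{lem:opt}
For every $\q\in\F$ and $\lambda\ge2$, we have $\xi_\lambda(\q)\ge0$ and
$\E[\xi_\lambda(\q)]\le2K/\lambda$. Moreover,
\[
\hat r_t(\q)-\lambda W_t(\q)\le r(\q)+\xi_\lambda(\q)\qquad\text{for all }t\ge d.
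\]
\end{lemma}

Lemma~\ref{lem:sens}(i) and the Cauchy--Schwarz inequality also give, for $t\ge d$ and
$\lambda>0$,
\begin{equation}\label{eq:error}
r(\p)-\hat r_t(\p)\le2\Big(K\sum_ia_i(\p)\rho_{i,T_i(t)}^2\Big)^{1/2}
\le\frac K\lambda+\lambda\sum_ia_i(\p)\rho_{i,T_i(t)}^2.
\end{equation}
To a round $t>d$ we assign the charge
\begin{equation}\label{eq:charge}
c_t=\sum_ia_i(\p(t))\Big(\frac2{T_i(t-1)}+\rho_{i,T_i(t-1)}^2\Big).
\end{equation}

Now fix the stage that ends at round $N$. Write $\phi=\phi(N)$ and
$\E'[Z]=\E[\one\{\lnot\Ev\}Z]$. The numbers $\lambda_s,\epsilon_s,\gamma_s,n_s$ are defined
for every $s\ge1$, and
\[
n_sK/\lambda_s=d\lambda_s,\qquad\epsilon_s=\lambda_s\gamma_s=\sqrt{f\gamma_s}.
\]
Let $I_s$ be the set of index rounds of phase $s$. It has $n_s$ elements unless the stage
ends first. Let $\N_s=\{\p\in\F:\Delta_\p\le4\epsilon_s\}$. This family is deterministic
and contains $\p^\star$.

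\begin{lemma}\label{lem:inv}
Suppose that $\Ev$ does not occur. In every phase $s$ that starts, $\N_s\subseteq\F_s$, and
$\p(t)\in\N_s$ for all $t\in I_s$. If $s\ge2$, then also $\Delta_\p\le12\epsilon_s$ for all
$\p\in\F_s$.
\end{lemma}
\begin{proof}
Clearly $\N_1\subseteq\F_1$. Assume that $\N_s\subseteq\F_s$. Once Cover$(\F_s,\gamma_s)$
has finished, every $\p\in\F_s$ satisfies $\lambda_sW(\p)\le\epsilon_s$ and, by
\eqref{eq:Phi}, $|\hat r(\p)-r(\p)|\le\epsilon_s$ for the rest of the stage. In an index
round, comparison with $\p^\star$ gives $\hat r(\p(t))\le\hat r(\p^\star)+2\epsilon_s$.
Hence $\Delta_{\p(t)}\le4\epsilon_s$.

At the elimination step, $\hat r(\p)-\min_{\q\in\F_s}\hat r(\q)$ differs from $\Delta_\p$ by
at most $2\epsilon_s$. So every set with gap at most $2\epsilon_s=4\epsilon_{s+1}$
survives, and every survivor has gap at most $6\epsilon_s=12\epsilon_{s+1}$.
\end{proof}

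The next lemma is the main step. We compare the sample counts with deterministic reference
counts. The bonus of the preceding phase keeps the actual counts from being much smaller
on average, and an optimality condition keeps the new samples from being much more numerous.

\begin{lemma}\label{lem:phase}
For every $s\ge1$, $\E'\big[\sum_{t\in I_s}\Delta_{\p(t)}\big]\le Cd\lambda_s$.
\end{lemma}
\begin{proof}
\emph{Step 1: reference counts.}
Let $E_s$ be the set of edges used by members of $\N_s$. For a probability vector $\nu$ on
$\N_s$, let $\Delta_\nu$, $a_i(\nu)$ and $\xi_\lambda(\nu)$ denote averages under $\nu$.
Choose a deterministic minimizer $\nu_s$ of
\[
\Delta_\nu-\frac{\lambda_s}{n_s}\sum_{i\in E_s}\ln a_i(\nu).
\]
This function is lower semicontinuous on the simplex and finite at the uniform vector.
Thus a minimizer exists, and $\tau_{s,i}:=n_sa_i(\nu_s)>0$ for $i\in E_s$. The derivative at
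$\nu_s$ in the direction of any vertex of the simplex is nonnegative. Since
$\lambda_s|E_s|/n_s\le K/\lambda_s$, this gives
\begin{equation}\label{eq:kkt}
\Delta_{\nu_s}+\lambda_s\sum_{i\in E_s}\frac{a_i(\p)}{\tau_{s,i}}
\le\Delta_\p+\frac K{\lambda_s}\qquad(\p\in\N_s).
\end{equation}
Taking $\p=\p^\star$ shows that $\Delta_{\nu_s}\le K/\lambda_s$.

If $I_s\ne\emptyset$, let $t_s=\min I_s-1$. Put $M_{s,i}=\sum_{t\in I_s}a_i(\p(t))$ and
\[
U_s=\E'\Big[\sum_{t\in I_s}c_t\Big],\qquad
P_s=\E'\Big[\one\{I_s\ne\emptyset\}\sum_{i\in E_s}\frac{\tau_{s,i}}{T_i(t_s)}\Big],\qquad
Q_s=\E'\Big[\sum_{i\in E_s}\frac{M_{s,i}}{\tau_{s,i}}\Big].
\]
All three are finite. Set $U_0=0$.

\emph{Step 2: bounds in terms of $U_s$.}
Let $t\in I_s$ and $\q\in\F_s$. The selection rule and Lemma~\ref{lem:opt} give
\[
\hat r_{t-1}(\p(t))-2\lambda_sW_{t-1}(\p(t))
\le r(\q)+\xi_{\lambda_s}(\q)-\lambda_sW_{t-1}(\q).
\]
Adding \eqref{eq:error} for $\p(t)$ at time $t-1$, we obtain
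\begin{equation}\label{eq:round}
\Delta_{\p(t)}+\lambda_sW_{t-1}(\q)
\le\Delta_\q+\xi_{\lambda_s}(\q)+\frac K{\lambda_s}+\lambda_sc_t.
\end{equation}
Every term here is nonnegative. On $\lnot\Ev$ we may take $\q=\p^\star$. Summing over $I_s$
and using $|I_s|\le n_s$ gives
\begin{equation}\label{eq:RU}
\E'\Big[\sum_{t\in I_s}\Delta_{\p(t)}\Big]\le\frac{3Kn_s}{\lambda_s}+\lambda_sU_s
=\lambda_s(3d+U_s).
\end{equation}
It therefore suffices to prove that $U_s\le Cd$.

On $\lnot\Ev$, Lemma~\ref{lem:inv} lets us apply \eqref{eq:kkt} to every $\p(t)$ with
$t\in I_s$. Summing over $t$ and using \eqref{eq:RU}, we get
\begin{equation}\label{eq:Q}
Q_s\le4d+U_s.
\end{equation}

Next suppose that $\lnot\Ev$ holds and $I_{s+1}\ne\emptyset$. Then $|I_s|=n_s=n_{s+1}/4$,
and $\nu_{s+1}$ is supported on $\N_{s+1}\subseteq\N_s\subseteq\F_s$. Average
\eqref{eq:round} over $\q\sim\nu_{s+1}$ and sum over $t\in I_s$. Since
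$T_i(t-1)\le T_i(t_{s+1})$, this yields
\[
\frac{\lambda_s}4\sum_{i\in E_{s+1}}\frac{\tau_{s+1,i}}{T_i(t_{s+1})}
\le n_s\Big(\frac K{2\lambda_s}+\xi_{\lambda_s}(\nu_{s+1})+\frac K{\lambda_s}\Big)
+\lambda_s\sum_{t\in I_s}c_t.
\]
Because $\nu_{s+1}$ is deterministic, $\E[\xi_{\lambda_s}(\nu_{s+1})]\le2K/\lambda_s$.
Hence $P_{s+1}\le14d+4U_s$. Also $P_1\le n_1=4d$, since $W\le1$ on $\F$ after the
initialization. Thus
\begin{equation}\label{eq:P}
P_s\le14d+4U_{s-1}\qquad(s\ge1).
\end{equation}

\emph{Step 3: a bound on $U_s$.}
Fix $s$ and $i\in E_s$, and write $\tau=\tau_{s,i}$. Define
\[
\psi(x)=\frac1x\Big(\sqrt{\frac\tau x}+\sqrt{\frac x\tau}\Big),\qquad
Y_i=\sup_{m\ge1}\frac{2+m\rho_{i,m}^2}{\sqrt{\tau/m}+\sqrt{m/\tau}},
\]
so that $2/m+\rho_{i,m}^2\le Y_i\psi(m)$ for all $m$. Splitting the range of $m$ into dyadic
blocks gives
\[
Y_i^2\le\sum_{l\ge0}(2+2H_{i,l})^2\min\{2^{l+1}/\tau,\ \tau/2^l\}.
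\]
The minima are deterministic and add up to at most $6$. By Lemma~\ref{lem:H},
$\E[Y_i^2]\le C_0$ for an absolute constant $C_0$.

For $m\le x\le2m$ we have $\psi(m)\le3\psi(x)$, and by \eqref{eq:counts} a count at most
doubles in one round. So, if $I_s\ne\emptyset$, the contribution of edge $i$ to
$\sum_{t\in I_s}c_t$ is at most
\begin{align*}
3Y_i\int_{T_i(t_s)}^{T_i(t_s)+M_{s,i}}\psi(x)\,dx
&\le6Y_i\Big(\sqrt{\frac\tau{T_i(t_s)}}+\sqrt{\frac{M_{s,i}}\tau}\Big)\\
&\le180Y_i^2+\frac1{10}\Big(\frac\tau{T_i(t_s)}+\frac{M_{s,i}}\tau\Big).
\end{align*}
The last step uses $6Y\sqrt z\le90Y^2+z/10$ twice. On $\lnot\Ev$, the rounds in $I_s$ use no
edge outside $E_s$. Therefore $U_s\le180C_0d+(P_s+Q_s)/10$. Substituting \eqref{eq:Q} and
\eqref{eq:P} gives
\[
9U_s\le(1800C_0+18)d+4U_{s-1}.
\]
By induction, $U_s\le(360C_0+4)d$ for all $s$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stage}}]
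Let $b(x)=|\{i\in E_\bad:\Delta_{i,\min}\le x\}|$. The suboptimal sets with gap at most $x$
use only these $b(x)$ edges. Since $\lambda_s$ doubles with $s$ and
$\epsilon_s=f/\lambda_s$, for every $c>0$ we have
\begin{equation}\label{eq:geom}
\sum_{s\ge1}\lambda_s\,b(c\epsilon_s)
=\sum_{i\in E_\bad}\ \sum_{s:\,\lambda_s\le cf/\Delta_{i,\min}}\lambda_s
\le2cf\sum_{i\in E_\bad}\frac1{\Delta_{i,\min}}.
\end{equation}
All pathwise statements below are made on $\lnot\Ev$.

We begin with the covering rounds. Phase $1$ has none, because $\gamma_1=f/(4K)\ge1$. At the
start of a phase $s\ge2$, we have $W\le\gamma_{s-1}=4\gamma_s$ on $\F_s$, and each covering
round selects a set with $W>\gamma_s$. By Lemmas~\ref{lem:count} and \ref{lem:inv}, at most
$16\,b(12\epsilon_s)/\gamma_s$ of these rounds are suboptimal, and each costs at most
$12\epsilon_s$. The covering rounds of phase $s$ thus cost at most
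\begin{equation}\label{eq:cover}
192\,\lambda_s\,b(12\epsilon_s).
\end{equation}

\emph{Proof of (2).}
By \eqref{eq:cover} and Lemma~\ref{lem:phase}, phase $s$ contributes at most $Cd\lambda_s$
to $\E'[R]$. Put $n'=\min(n,N)\ge d$. Phase $s$ can contain a round $t\le n'$ only if
$4^{s-1}d\le n'$, that is, only if $\lambda_s\le2\sqrt{Kn'/d}$. Summing this geometric
series proves (2).

\emph{Proof of (1).}
By \eqref{eq:geom} and \eqref{eq:cover}, the covering rounds cost at most
$Cf\sum_{i\in E_\bad}1/\Delta_{i,\min}$ in total. We divide the suboptimal index rounds into
three groups.

The first group consists of those in phases with $\lambda_s\le2\phi/\Delta_{\min}$. By
Lemma~\ref{lem:phase}, they contribute at most $Cd\phi/\Delta_{\min}$.

The second group consists of the rounds $t\in I_s$ with $\lambda_s>2\phi/\Delta_{\min}$ and
$0<\Delta_{\p(t)}\le\Phi/\lambda_s$. Such a round exists only if
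$\lambda_s\le\Phi/\Delta_{\min}$, and hence only if $\Phi>2\phi$. In one phase these rounds
cost at most $n_s\Phi/\lambda_s=d\lambda_s\Phi/K$. Their total cost is therefore at most
\[
\frac{2d\,\Phi^2}{K\Delta_{\min}}\one\{\Phi>2\phi\}\le\frac{8d\,(\Phi-\phi)_+^2}{\Delta_{\min}}.
\]
By Lemma~\ref{lem:Phi}, the expectation of this is at most
$Cd/\Delta_{\min}\le Cd\phi/\Delta_{\min}$.

Every round $t\in I_s$ of the remaining group has $\Delta_{\p(t)}>\Phi/\lambda_s$. Compare
$\p(t)$ with $\p^\star$ in the selection rule, apply \eqref{eq:Phi} to both, and use
$\sqrt{\Phi W}\le\lambda_sW+\Phi/(4\lambda_s)$. This gives
\[
\Delta_{\p(t)}\le3\lambda_sW_{t-1}(\p(t))+\frac\Phi{2\lambda_s},
\qquad\text{and hence}\qquad
\Delta_{\p(t)}\le6\lambda_sW_{t-1}(\p(t)).
\]
For $l\ge s$, let $\T_{s,l}$ be the set of these rounds of phase $s$ with
$2\epsilon_l<\Delta_{\p(t)}\le4\epsilon_l$. By Lemma~\ref{lem:inv}, the sets $\T_{s,l}$
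cover the group. Suppose that $\T_{s,l}\ne\emptyset$, and put $b_l=b(4\epsilon_l)$.
Lemma~\ref{lem:count}, with $t_0=t_s$ and $\gamma=\gamma_s$, gives
\[
2\epsilon_l|\T_{s,l}|\le12\lambda_sb_l\ln\big(1+\gamma_s|\T_{s,l}|/b_l\big).
\]
In terms of $y=\epsilon_l|\T_{s,l}|/(\lambda_sb_l)$, this reads
\[
y\le6\ln(1+2^{l-s}y)\le5(l-s)+6\sqrt y\le5(l-s)+y/2+18.
\]
So $y\le36(l-s+1)$, and the rounds in $\T_{s,l}$ cost at most
$4y\lambda_sb_l\le144(l-s+1)\lambda_sb_l$. Since
$\sum_{s\le l}(l-s+1)\lambda_s\le4\lambda_l$, inequality \eqref{eq:geom} bounds the cost of
the third group by
\[
576\sum_{l\ge1}\lambda_l\,b(4\epsilon_l)\le Cf\sum_{i\in E_\bad}\frac1{\Delta_{i,\min}}.
\]
Finally, $f=\phi+32\ln N$ and $\sum_{i\in E_\bad}1/\Delta_{i,\min}\le d/\Delta_{\min}$.
This proves (1).
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:sens}, \ref{lem:H} and \ref{lem:opt}}\label{app:aux}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sens}}]
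For $0\le\theta\le1$, we interpolate between the two lists by the survival functions
\[
S_i^{(\theta)}=\big((1-\theta)\sqrt{S'_i}+\theta\sqrt{S''_i}\big)^2\ \text{ in (i)},\qquad
S_i^{(\theta)}=(1-\theta)S'_i+\theta S''_i\ \text{ in (ii)}.
\]
The function $\sqrt{S'_iS''_i}$ is itself a survival function. So in both cases the
distribution $D_i^{(\theta)}$ is a mixture of fixed distributions with weights polynomial
in $\theta$. The expected maximum is multilinear in the laws of the variables $X_{i,j}$.
Thus $h(\theta)=r_{\D^{(\theta)}}(\p)$ is a polynomial, and the product rule applies.

Fix $\theta$ and draw independent $X_{i,j}\sim D_i^{(\theta)}$. Put
$L_j=\sum_{i\in p_j}X_{i,j}$ and $L_{\bar j}=\max_{j'\ne j}L_{j'}$, with
$L_{\bar j}=-\infty$ if $k=1$. Define
\[
\omega_j=\P[L_j>L_{\bar j}],\qquad g_{i,j}(x)=\P[L_j-X_{i,j}+x>L_{\bar j}].
\]
If $X_{i,j}$ is set to $y$, the expected maximum equals a constant plus
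$\int_0^yg_{i,j}(x)\,dx$. If $X_{i,j}$ alone is given a law with survival function $S$, it
therefore equals that constant plus $\int_0^1g_{i,j}(x)S(x)\,dx$. Consequently
\begin{equation}\label{eq:deriv}
h'(\theta)=\sum_{j=1}^k\sum_{i\in p_j}\int_0^1g_{i,j}(x)\,\partial_\theta S_i^{(\theta)}(x)\,dx.
\end{equation}
The event that defines $g_{i,j}(x)$ is independent of $\{X_{i,j}>x\}$, and the two together
imply $L_j>L_{\bar j}$. The events $\{L_j>L_{\bar j}\}$ are disjoint. Hence
\begin{equation}\label{eq:omega}
g_{i,j}(x)S_i^{(\theta)}(x)\le\omega_j,\qquad\sum_j\omega_j\le1.
\end{equation}

(i) Here $\partial_\theta S_i^{(\theta)}=2(S_i^{(\theta)})^{1/2}(\sqrt{S''_i}-\sqrt{S'_i})$.
Since $0\le g_{i,j}\le1$, \eqref{eq:omega} gives
$g_{i,j}(S_i^{(\theta)})^{1/2}\le\sqrt{\omega_j}$. Thus
\[
|h'(\theta)|\le2\sum_j\sqrt{\omega_j}\sum_{i\in p_j}\big\|\sqrt{S''_i}-\sqrt{S'_i}\big\|.
\]
Apply the Cauchy--Schwarz inequality over $j$ and integrate over $\theta$.

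(ii) Here $\partial_\theta S_i^{(\theta)}=S''_i-S'_i$. Wherever this is positive, we have
$S'_i\le S_i^{(\theta)}$. So $\partial_\theta S_i^{(\theta)}\le\eta S_i^{(\theta)}+\beta_i$
on all of $[0,1]$. By \eqref{eq:deriv} and \eqref{eq:omega},
\[
h'(\theta)\le\sum_j\sum_{i\in p_j}(\eta\omega_j+\beta_i)\le K\eta+\sum_ia_i(\p)\beta_i.
\qedhere
\]
\end{proof}

The next two proofs use Ville's inequality \cite{Ville}: a nonnegative supermartingale with
$\Gamma_0=1$ satisfies $\P[\sup_m\Gamma_m\ge c]\le1/c$ for $c>0$. Fix $i$ and $x$, and put
$\sigma=S_i(x)$. For every $z>0$, the process
\begin{equation}\label{eq:mart}
\Gamma_m=\exp\Big(m\big(\hat S_{i,m}(x)\ln z-\sigma(z-1)\big)\Big)
\end{equation}
is such a supermartingale, because $1+\sigma(z-1)\le e^{\sigma(z-1)}$. If $\sigma=0$, then
all $\hat S_{i,m}(x)$ vanish almost surely and the pointwise bounds needed below are
trivial. We therefore assume that $\sigma>0$.

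\begin{proof}[\textbf{Proof of Lemma~\ref{lem:H}}]
Let $v>0$ and $z=\sqrt{v/\sigma}$. Suppose that $\hat S_{i,m}(x)\ge v>\sigma$ or
$\hat S_{i,m}(x)\le v<\sigma$. Then $\hat S_{i,m}(x)\ln z\ge v\ln z\ge v(1-1/z)$, so
$\ln\Gamma_m\ge m(\sqrt v-\sqrt\sigma)^2$. Put
\[
Z(x)=2^l\sup_{m\ge2^l}\Big(\sqrt{\hat S_{i,m}(x)}-\sqrt\sigma\Big)^2.
\]
For $y>0$, apply Ville's inequality with $\sqrt v=\sqrt\sigma\pm\sqrt{y/2^l}$. The minus
sign is needed only when it gives a positive value. We obtain $\P[Z(x)>y]\le2e^{-y}$, and
hence $\E[e^{Z(x)/2}]\le3$. Since $H_{i,l}\le\int_0^1Z(x)\,dx$, Jensen's inequality gives
$\E[e^{H_{i,l}/2}]\le\int_0^1\E[e^{Z(x)/2}]\,dx\le3$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:opt}}]
We have $S_i\le S_i^\lambda$ and $\hat S_{i,m}\le S_i^\lambda+\lambda/m$. By
Lemma~\ref{lem:sens}(ii) with $\eta=0$, these imply $\xi_\lambda(\q)\ge0$ and the displayed
inequality of the lemma. It remains to bound the expectation.

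For $y>0$, take $z=1+y/\sigma$ in \eqref{eq:mart}. If $S_i^\lambda(x)>\sigma+y$, then
$m\hat S_{i,m}(x)>\lambda+m(\sigma+y)$ for some $m$. For this $m$,
\[
\ln\Gamma_m\ge\lambda\ln z+m\big((\sigma+y)\ln z-y\big)\ge\lambda\ln z,
\]
because $\ln z\ge1-1/z=y/(\sigma+y)$. Ville's inequality now gives
\begin{equation}\label{eq:env}
\E[S_i^\lambda(x)]\le\sigma+\int_0^\infty(1+y/\sigma)^{-\lambda}\,dy
=\sigma+\frac\sigma{\lambda-1}\le\Big(1+\frac2\lambda\Big)S_i(x).
\end{equation}
Let $\bar D_i$ be the distribution with survival function $\E[S_i^\lambda]$. By
\eqref{eq:env} and Lemma~\ref{lem:sens}(ii), $r_{\bar\D}(\q)\le r(\q)+2K/\lambda$. We finish
by showing that $\E[r_{\D^\lambda}(\q)]\le r_{\bar\D}(\q)$.

Let $F_j(\ell)$ be the probability, under $\D^\lambda$, that the path $q_j$ takes time at
most $\ell$. The edges of $q_j$ are distinct, and the random distributions $D_i^\lambda$ are
independent. So $\E[F_j(\ell)]$ is the same probability under $\bar\D$.

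Paths may share edges, so the $F_j(\ell)$ need not be independent. However, increasing any
sample can only increase the envelopes $S_i^\lambda$, and thus each $F_j(\ell)$ is a
nonincreasing function of the samples. Harris's inequality \cite{Harris}, in its standard
form for product measures, states that two bounded, coordinatewise nonincreasing functions
of countably many independent real variables have nonnegative covariance. Applying it
repeatedly gives $\E[\prod_jF_j(\ell)]\ge\prod_j\E[F_j(\ell)]$. Therefore
\[
\E[r_{\D^\lambda}(\q)]=\int_0^K\Big(1-\E\Big[\prod_jF_j(\ell)\Big]\Big)d\ell
\le\int_0^K\Big(1-\prod_j\E[F_j(\ell)]\Big)d\ell=r_{\bar\D}(\q).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:Phi}}\label{app:Phi}

Let $d\le t\le N$, and put $l_i=\lfloor\log_2T_i(t)\rfloor$. By Lemma~\ref{lem:sens}(i) and
the Cauchy--Schwarz inequality within each path,
\[
|\hat r_t(\p)-r(\p)|^2
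\le4\sum_j\Big(\sum_{i\in p_j}T_i(t)\rho_{i,T_i(t)}^2\Big)\Big(\sum_{i\in p_j}\frac1{T_i(t)}\Big)
\le8\,W_t(\p)\max_j\sum_{i\in p_j}H_{i,l_i}.
\]
By \eqref{eq:counts}, each $l_i$ lies in a deterministic set of at most $\log_2N+2$
integers. Hence $\Phi\le8\max\sum_{i\in p}H_{i,l_i}$, where the maximum is over the single
paths $p$ that occur in $\F$ and over all such choices of $(l_i)_{i\in p}$. There are at most
$d^K$ paths, and so at most $(d(\log_2N+2))^K$ choices in all. For each choice the summands
are independent. Lemma~\ref{lem:H} therefore gives
\[
\E[e^{\Phi/16}]\le\big(3d(\log_2N+2)\big)^K=e^{\phi(N)/16}.
\]
Markov's inequality proves the first claim, and $y=2\ln N$ gives the second.\qed

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

The first $d$ rounds cost at most $Kd$. Fix $t>d$, put $\lambda=\lambda(t)$, and let $\D'$ be
the input to the oracle, with survival functions $S'_i$. Then $S'_i\le S_i^\lambda$ and
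$\hat S_{i,T_i(t-1)}\le S'_i+\lambda/T_i(t-1)$. By \eqref{eq:error}, \eqref{eq:charge} and
Lemma~\ref{lem:sens}(ii),
\[
r(\p(t))\le r_{\D'}(\p(t))+\frac K\lambda+\lambda c_t
\le\alpha\,r_{\D^\lambda}(\p^\star)+\frac K\lambda+\lambda c_t.
\]
The function $\lambda(t)$ increases for $t\ge3$. So for $d<t\le n$, Lemma~\ref{lem:opt} gives
\[
\E[r(\p(t))]-\alpha\,r(\p^\star)\le\frac{3\alpha K}{\lambda(t)}+\lambda(n)\,\E[c_t].
\]
The first terms on the right add up to at most $6\sqrt{\alpha dKn\ln n}$.

For the second terms, fix $i$ and $l$. By \eqref{eq:counts}, the rounds with
$2^l\le T_i(t-1)<2^{l+1}$ draw at most $3\cdot2^l$ samples of edge $i$. In these rounds edge
$i$ therefore contributes at most $3(2+2H_{i,l})$ to $\sum_tc_t$. For each edge, $l$ ranges
over a deterministic set of at most $\log_2n+2$ values. Lemma~\ref{lem:H} thus gives
$\sum_{d<t\le n}\E[c_t]\le Cd\ln n$. Multiplying by $\lambda(n)$ completes the proof.\qed

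\end{document}
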